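# DECIDING SET CONTAINMENT WITH STRICT AND WEAK QUASICONVEX POLYNOMIAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\subset\mathbb R^n$ be defined by $m$ quasiconvex polynomial inequalities, and let $B$ be defined by finitely many reverse quasiconvex polynomial inequalities. Each inequality may be strict or weak. For fixed degree and $\tau$-bit integer coefficients, the containment $A\subset B$ is decided exactly with $(n+m+\log\tau)^{O(\sqrt m)}$ arithmetic operations and comparisons per inequality of $B$. No constraint qualification is needed. In the unit-cost model, the problem is therefore polynomial for bounded $m$, and subexponential in $m$ in general. The main tools are approximate Euler identities, which transport level sets across exponentially many scales in one step, and a search for the orders of magnitude of the multipliers.

*Key words and phrases.* set containment, quasiconvex polynomial, reverse convex set, strict inequality, arithmetic complexity.

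## 1. Introduction

We study the inclusion $A\subset B$, where

$$
\begin{aligned}
A&=\{x\in\mathbb R^n\mid \forall i\in I,\ f_i(x)\le 0,\ \forall j\in J,\ g_j(x)<0\},\\
B&=\{x\in\mathbb R^n\mid \forall s\in S,\ h_s(x)>0,\ \forall w\in W,\ h_w(x)\ge 0\},
\end{aligned}
$$

and all the functions are quasiconvex. Dual characterizations of such inclusions originate with Mangasarian [11]. Jeyakumar [9] treated infinite convex systems, and Goberna, Jeyakumar and Dinh [5] admitted strict convex inequalities. Suzuki [17] passed to quasiconvex systems by means of quasiconjugates. He also pointed out the difficulty caused by strict inequalities in $B$: a separating hyperplane may touch both sets, and then it does not show whether they meet.

A characterization is meant to make the inclusion checkable. For polynomials of degree $d$ and $m=|I|+|J|$, quantifier elimination checks each inequality of $B$ with $(md)^{O(n)}$ operations [2], without using convexity. For quadratic polynomials $n^{O(m)}$ operations suffice [6]. Much less is known in higher degree. Slot, Steurer and Wiedmer [16] recently proved that a convex polynomial can be minimized approximately over a polyhedron in polynomial time, and they list the complexity of the exact problem as unknown, already for quartics. Meiburg [12] places the existential theory of the reals in the counting hierarchy, and gives polynomial unit-cost algorithms for special convex families.

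Telling a strict inequality from a weak one may require doubly exponential accuracy, so a running time polynomial in $\log(1/\varepsilon)$ does not help. Moreover, the minimum of $\sum_i(x_i^4-4a_ix_i)$ is $-3\sum_i a_i^{4/3}$, so a single inequality already involves sums of radicals. As is customary for that problem [1, 18], we count arithmetic operations.

Here we prove that, for finite systems of quasiconvex polynomials of fixed degree with $\tau$-bit integer coefficients, $A\subset B$ can be decided with $(n+m+\log\tau)^{O(\sqrt m)}$ operations per inequality of $B$ (Theorem 5). The sets may be unbounded, tangent, or without interior. The proof rests on Theorem 4, which solves a weak system to accuracy $1/R$ with $(n+m+\log\log R)^{O(\sqrt m)}$ operations, provided that the coefficients and some solution are bounded by $R$. These bounds involve no condition number. They are polynomial when $m$ is bounded; we do not obtain a polynomial bound for unbounded $m$.

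Several ideas come from elsewhere. Doubly logarithmic bounds in one variable are due to Renegar [14]. Long steps along nearly straight parts of a path were used in linear programming by Vavasis and Ye [19]. The concavity in Lemma 2 is an instance of Kempf–Ness convexity [10]. The search in Lemma 3 adapts the balanced queries of Chen, Li and Yannakakis [3] for $\ell_\infty$-contractions. Combining such queries with blocks of size $\sqrt m$ follows Feodorov and Haslebacher [4]; this last attribution is from memory, and no result of [4] is used.

## 2. Notation and Preliminaries

The degree bound $d\ge2$ is fixed. The letter $C$ and the symbol $O(\cdot)$ stand for constants depending only on $d$. We assume $n\ge2$ and $m\ge 1$, and put $N=n+m$ and $\rho=4n^2$. We write $a\lesssim b$ if $a\le N^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. The closed unit ball is $\mathbb B$.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or a bit operation. Algorithms are deterministic and use only rational constants. By repeated squaring, $2^k$ costs $O(\log(2+|k|))$ operations.

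A function is quasiconvex if its sublevel sets are convex. Quasiconvexity of the input is assumed, not tested.

For a polynomial $p=\sum p_\alpha x^\alpha$, let $\|p\|^2=\sum\alpha!\,p_\alpha^2$. This norm is invariant under orthogonal substitutions. Suppose that $p$ has degree at most $2d$ and at most $n+1$ variables. It has $N^{O(1)}$ monomials, each involving at most $2d$ variables. Hence, on any ball with radius $\approx1$ and centre of norm $\lesssim1$,

$$\max|p|\approx\|p\|,\qquad \max|\nabla p|\lesssim\|p\|.\tag{1}$$

We also use *extrapolation*: a univariate polynomial of degree at most $d$ that is bounded by $1$ on an interval is bounded by $C\lambda^d$ on the concentric interval $\lambda\ge1$ times as long.

**Proposition 1.** Let $p$ be a quasiconvex polynomial on $\mathbb R$ of degree at most $d$.

(i) If $p\le0$ on $[-1,1]$, then $|p|\le C|p(0)|$ on $[-1,1]$.

(ii) There is $\beta\in(0,1/3]$, depending only on $d$, such that $p(0)\le0$ and $p(1)\le1$ imply $p(\beta)\le1/2$.

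*Proof.* (i) On one of $[-1,0]$ and $[0,1]$ we have $p(0)\le p\le0$. Now extrapolate.

(ii) If $p(\beta)>1/2$, then $1/2<p\le1$ on $[\beta,1]$. Hence $|p'|\le C$ on $[0,1]$, and $1/2<C\beta$. This is false for small $\beta$. □

By (i), if a quasiconvex polynomial of degree at most $d$ is nonpositive on a ball as in (1) with centre $c$, then

$$\|p\|\lesssim|p(c)|.\tag{2}$$

**Definition 1.** A *frame* of a convex set $K\subset\mathbb R^n$ is an affine bijection $F$ with $F(\mathbb B)\subset K\subset F(\rho\mathbb B)$. Its *centre* is $F(0)$.

For every $a\in K$ there is then $b\in K$ such that

$$F(0)=(a+\rho b)/(1+\rho).\tag{3}$$

In the next two propositions, $K=\{y\mid \forall i,\ p_i(y)\le0\}$ is defined by at most $m+1$ quasiconvex polynomials of degree at most $d$.

**Proposition 2.** There is $\kappa\approx1$, with $\kappa\le1$, having the following property. If $\mathbb B\subset K\subset\rho\mathbb B$ and $p_i(0)=-1$ for all $i$, then every $p_i$ is at most $-1/2$ on $\kappa\mathbb B$, and $\max_ip_i(y)\ge\kappa$ whenever $|y|=2\rho$.

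*Proof.* The first assertion follows from (1) and (2). If $|y|=2\rho$, then $p_i(2y/3)>0$ for some $i$. Quasiconvexity gives $0<p_i(ry)\le p_i(y)$ for $r\in[2/3,1]$. Extrapolation to $r=0$ gives $1\le Cp_i(y)$. □

The following use of the ellipsoid method is standard; compare [8].

**Proposition 3.** Suppose that an affine bijection $G$ is given such that $G^{-1}K$ lies in $N^C\mathbb B$ and contains a ball of radius $N^{-C}$. Then a frame of $K$ can be computed with $N^{O(1)}$ operations.

*Proof.* We may take $G$ to be the identity. Given these radii and a weak separation oracle, [7, Theorem 4.6.1] finds in oracle-polynomial time a rational ellipsoid in $K$ whose concentric dilate by $(n+1)\sqrt n$ contains $K$. An $LDL^T$ factorization, with square roots approximated within a factor $2$, turns it into a frame.

To construct the oracle, suppose that $p_i(y)>0$. Then $p_i$ is nonconstant, so it is nonconstant on a line $y+\mathbb R\alpha$, where $\alpha\in\mathbb Z_{\ge0}^n$ has coordinate sum at most $d$. On one of the two half-lines from $y$ it stays positive. Thus, for any $\delta>0$, one of the points $y\pm j\delta\alpha$, $1\le j\le d$, has $p_i>0$ and $\nabla p_i\ne0$. The gradient there separates that point from $K$. Take $\delta$ small, normalize the gradient, and round it to the required number of bits by comparisons. □

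## 3. Shrinking families of level sets

In this section we follow a shrinking family of convex sets through exponentially many scales.

**Definition 2.** Let $k_0\le k_1$ be integers, and let $P_i(x,t)$ be at most $m+1$ polynomials, each of degree at most $d$ in $x$ and at most $d$ in $t$. Put $K(t)=\{x\mid\forall i,\ P_i(x,t)\le0\}$. The family is *admissible* with base point $a$ if the following conditions hold.

(i) Each $P_i(\cdot,t)$ is quasiconvex. Each $P_i(a,\cdot)$ is quasiconvex, and is negative on $(0,2^{k_1+1}]$.

(ii) For $0<t\le2^{k_1}$, the set $K(t)$ is bounded, increases with $t$, and satisfies $a+\beta(K(t)-a)\subset K(t/2)$.

A *state* is a pair $(k,F)$, where $k\in[k_0,k_1]$ is an integer and $F$ is a frame of $K(2^k)$. It is *balanced* if

$$|P_i(F(0),2^k)|\lesssim|P_i(a,2^k)|\quad\text{for all }i,$$

with an implied constant fixed in advance.

The base point is used only in the analysis. At a state, define

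$$p_i(y,s)=P_i(F(y),2^ks)/|P_i(F(0),2^k)|.$$

The denominator is nonzero by (2). For an affine vector field $X$ and numbers $e_i$, consider the residuals of Euler's identity,

$$r_i=\langle X,\nabla_yp_i\rangle+s\,\partial_sp_i-e_ip_i.$$

They are linear in $(X,e)$. We write $\|X\|$ for the Euclidean norm of the coefficients of $X$.

We first show that small residuals permit a long step.

**Lemma 1.** There is a rational $\kappa_1\approx1$ with the following property. Let $\Gamma,\Delta$ be positive integers, and suppose that $|e_i|\le\Gamma$ and $\|r_i\|\le\kappa_12^{-\Gamma\Delta}$ for all $i$. If $\Phi$ is the flow of $-X$ at time $\Delta\ln2$, then

$$\kappa\mathbb B\subset(F\Phi)^{-1}K(2^{k-\Delta})\subset2\rho\mathbb B.\tag{4}$$

If also $\|X\|\le\Gamma$, a frame of $K(2^{k-\Delta})$ can be computed from $F$, $X$ and the $p_i$ with $(N+\log(\Gamma\Delta))^{O(1)}$ operations.

*Proof.* Let $\Phi_\xi$ be the flow at time $\xi\in[0,\Delta\ln2]$, and put $q_i^\xi(y)=\exp(e_i\xi)\,p_i(\Phi_\xi(y),\exp(-\xi))$. Then

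$$\partial_\xi q_i^\xi(y)=-\exp(e_i\xi)\,r_i(\Phi_\xi(y),\exp(-\xi)).$$

Let $y\in\kappa\mathbb B$. As long as its trajectory stays in $2\rho\mathbb B$, integration gives $|q_i^\xi(y)-q_i^0(y)|\le N^C\kappa_1$, with $C$ independent of $\kappa_1$. For small $\kappa_1$, Proposition 2 gives $q_i^\xi(y)<0$, and so

$$\Phi_\xi(y)\in F^{-1}K(2^k\exp(-\xi))\subset\rho\mathbb B.$$

By continuity, the trajectory never leaves $\rho\mathbb B$. Now (1) gives $|q_i^\xi-q_i^0|\le N^C\kappa_1<\kappa/2$ throughout $2\rho\mathbb B$, if $\kappa_1$ is small enough. The middle set in (4) is defined by the inequalities $q_i^{\Delta\ln 2}\le0$. It is convex, contains $\kappa\mathbb B$, and misses the sphere of radius $2\rho$. This proves (4).

Represent $X$ by a square matrix $\hat X$ of order $n+1$ with last row zero. Choose a rational $\xi$ within $1/(100\Gamma)$ of $\Delta\ln2$, and the least power of two $U\ge100(\Gamma\Delta)^2$. Compute $\Psi=(\mathrm{Id}-\xi\hat X/U)^U$ by repeated squaring. The logarithmic series shows that $\Psi^{-1}\Phi$ is the exponential of a matrix of norm at most $1/10$. Hence Proposition 3 applies with $G=F\Psi$. □

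The next lemma produces very small residuals away from a few exceptional scales.

**Lemma 2.** For every admissible family there is a set $Z\subset\mathbb R$ of $O(mn)$ points with the following property. If $(k,F)$ is balanced and $\operatorname{dist}(k,Z)\ge\omega\ge N^C$, then there are $X,e$ with

$$\|X\|\lesssim1,\qquad|e_i|\le d,\qquad\|r_i\|\le2^{-\omega/(4d!)}.$$

*Proof.* *Step 1: the exceptional scales.* For real $k$, let $2^{\varphi_i(k)}$ be the largest absolute value of a monomial of $P_i(a,t)$ at $t=2^k$. The real line splits into $O(m)$ intervals on which every $\varphi_i$ is affine, with slope in $\{0,\dots,d\}$. Call a matrix $T$ *feasible at $k$* if

$$\|P_i(a+Ty,2^ks)-P_i(a,2^ks)\|\le2^{\varphi_i(k)}\quad\text{for all }i,$$

where the norm is taken in the variables $(y,s)$. Let $V(k)$ be the maximum of $\log_2|\det T|$ over these matrices. Small matrices are feasible. Feasible matrices are bounded, because $K(2^{k_1})$ contains no line through $a$. So the maximum exists and is finite.

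If $T$ is feasible at $k$, then $2^{-d|k-k'|}T$ is feasible at $k'$. Thus $V$ is $nd$-Lipschitz.

Moreover, $V$ is concave on each of the intervals. Indeed, let $T_0,T_1$ be maximizers at two points of one interval. By the singular value decomposition, we may multiply them on the right by orthogonal matrices so that $T_1=T_0D$, with $D$ positive and diagonal. Hölder's inequality shows that $T_0D^\lambda$ is feasible at the corresponding intermediate point, for $0\le\lambda\le1$.

Put $\eta=1/(4d^2d!)$. Let $Z$ contain the endpoints of the intervals. For each interval and each multiple of $\eta$ that is a supergradient of $V$ at an interior point, add one such point to $Z$. Then $|Z|=O(mn)$. If $\operatorname{dist}(k,Z)\ge\omega$, then each $\varphi_i$ has a constant slope $e_i$ on $[k-\omega,k+\omega]$, and

$$2V(k)-V(k-\omega)-V(k+\omega)\le\eta\omega.\tag{5}$$

*Step 2: consequences of balance.* Use coordinates in which $F$ is the identity. This only adds a constant to $V$, and now $|a|\le\rho$. Proposition 1(i) in the variable $t$, together with (2) and balance, gives

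$$2^{\varphi_i(k)}\approx|P_i(a,2^k)|\approx|P_i(0,2^k)|.$$

In particular $-p_i(a,1)\approx1$, so $K(2^k)$ contains a ball of radius $\approx1$ about $a$. By admissibility, so does $K(2^ks)$ for $s\in[1/2,1]$. Applying (2) for each such $s$, and then (1), we obtain $\|p_i\|\lesssim1$. Consequently

$$V(k)\ge-Cn\log_2N.\tag{6}$$

For a unit vector $u$, the point $a+3\rho u$ lies outside $K(2^k)$. Therefore:

$(*)$ For some $i$, the polynomial $p_i(a+\lambda u,s)$ has a monomial $\lambda^bs^j$ with $b\ge1$ whose coefficient has absolute value $\gtrsim1$.

It follows that every matrix feasible at $k$ has norm $\lesssim1$.

*Step 3: rational weights.* Write maximizers at $k\pm\omega$, as in Step 1, in the form $T\operatorname{diag}(2^{\pm\omega w_l})$. Then $T$ is feasible at $k$. By (5) and (6),

$$\|T^{-1}\|\le\|T\|^{n-1}/|\det T|\le N^{Cn}2^{\eta\omega/2}\le2^{\eta\omega}.$$

Expand $p_i(a+Ty,s)=\sum c_{i\alpha j}y^\alpha s^j$. Then

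$$|c_{i\alpha j}|\lesssim2^{-\omega|\langle\alpha,w\rangle+j-e_i|}.\tag{7}$$

For $\alpha\neq0$ this follows from feasibility at $k\pm\omega$. For $\alpha=0$ it follows from the definition of $\varphi_i$.

Apply $(*)$ to the direction of the $l$th column of $T$. Some coefficient of a monomial $y_l^bs^j$, $b\ge1$, has absolute value $\gtrsim2^{-d\eta\omega}$. By (7), $|bw_l+j-e_i|\le2d\eta$. Hence $w_l$ is within $2d\eta$ of a number

$$w_l^*\in\Sigma:=\tfrac1{d!}\mathbb Z\cap[-d,d].$$

If $\langle\alpha,w^*\rangle+j-e_i\ne0$, the choice of $\eta$ now gives $|\langle\alpha,w\rangle+j-e_i|\ge1/(2d!)$.

Put $H=T\operatorname{diag}(w^*)T^{-1}$ and $X(y)=H(y-a)$. Then

$$r_i(a+Ty,s)=\sum(\langle\alpha,w^*\rangle+j-e_i)\,c_{i\alpha j}y^\alpha s^j.$$

By (7), $\|r_i\|\lesssim2^{d\eta\omega-\omega/(2d!)}$. For $\omega\ge N^C$ this gives the required residual bound.

*Step 4: the size of $X$.* Inclusion (4) requires no bound on $X$. With $\Gamma=d$ and $\Delta=1$ it gives $\Phi(\kappa\mathbb B)\subset\rho\mathbb B$, so $\|2^{-H}\|\le\rho/\kappa$. The matrix $H$ is diagonalizable with spectrum in $\Sigma$. Thus $H=\pi(2^{-H})$ for an interpolation polynomial $\pi$ depending only on $d$. Hence $\|X\|\lesssim1$. □

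The two lemmas combine as follows.

**Theorem 1.** Consider an admissible family, and put $\ell=\log_2(2+|k_0|+|k_1|)$. There is a step, costing $(N+\ell)^{O(1)}$ operations, which takes any state with $k>k_0$ to a state with smaller $k$. Any sequence of consecutive steps contains at most $(N+\ell)^{O(1)}$ balanced states.

*Proof.* Choose an integer $\Gamma\lesssim1$ such that $\|X\|^2+|e|^2+m+1\le\Gamma^2$ in Lemma 2. For each power of two $\Delta\le k-k_0$, put $\delta=\kappa_12^{-\Gamma\Delta}/\Gamma$ and minimize

$$\|X\|^2+|e|^2+\delta^{-2}\sum_i\|r_i\|^2.$$

This is a linear least squares problem. Take the largest $\Delta$ for which the minimum is at most $\Gamma^2$, and move to $k-\Delta$ by Lemma 1. If there is none, move to $k-1$ by Definition 2(ii) and Proposition 3.

At a balanced state, let $\omega=\operatorname{dist}(k,Z\cup\{k_0\})$. Only $N^{O(1)}$ integers $k$ have $\omega<N^C$. At the other balanced states, Lemma 2 gives a step of length $\gtrsim\omega$. So the balanced states with $2^j\le\omega<2^{j+1}$ are $\gtrsim2^j$ apart, and they lie in $O(mn)$ intervals of length $2^{j+2}$. There are $N^{O(1)}$ of them for each $j\le\ell$. □

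## 4. Systems of weak quasiconvex inequalities

Let $L\ge\log_2N$ be an integer, and put $R=2^{2^L}$. In Theorems 2 and 3, $f_1,\dots,f_m$ are quasiconvex polynomials of degree at most $d$ with real coefficients bounded by $2R$. We assume there that some unknown point $a$ satisfies

$$|a|\le R,\qquad f_i(a)\le-1/R\quad\text{for all }i.$$

We begin with a single inequality.

**Theorem 2.** For each $i$, a frame $F_i$ of $K_i=\{x\in2R\mathbb B\mid f_i(x)\le0\}$ can be computed with $(NL)^{O(1)}$ operations.

*Proof.* Take $P_0=|x|^2-4R^2$ and $P_1=f_i-t$. This family is admissible by Proposition 1(ii). Let $k_0=-2^L$, and take $k_1=O(2^L)$ so large that $K(2^{k_1})=2R\mathbb B$. Start from the frame $y\mapsto2Ry$ and apply Theorem 1. Stop when $k=k_0$, or when the centre $x$ satisfies $f_i(x)\le-t$, where $t=2^k$.

Before stopping, $|P_1(x,t)|\le2t\le2|P_1(a,t)|$ and $|P_0(x)|\le2|P_0(a)|$. So all these states are balanced.

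On stopping, some $b\in K(t)$ satisfies $f_i(b)\le-t$, namely $b=a$ or $b=x$. Proposition 1(ii), applied to $(f_i+t)/(2t)$ on rays from $b$, gives

$$b+\beta(K(t)-b)\subset K_i\subset K(t).$$

Proposition 3 completes the proof. □

Sums of quasiconvex functions need not be quasiconvex, so we attach multipliers to gauges. Put $u_i=F_i^{-1}$ and $\hat f_i=f_i\circ F_i$. Let $\gamma_i$ be the gauge of the convex set $C_i=\{\hat f_i\le0\}$, which contains $\mathbb B$. The slack

$$\psi_i(x)=1-\gamma_i(u_i(x))$$

is concave and at most $1$. It is nonnegative exactly when $f_i(x)\le0$. Define

$$P_0(x)=\sum_i|u_i(x)|^2-2m\rho^2,\qquad E=\{P_0\le0\}.$$

Then $E$ is an ellipsoid and $P_0(a)\le-m\rho^2$. Each $K_i$ contains a ball of radius $R^{-C}$ about $a$. Hence $\psi_i(a)\ge R^{-C}$, and the linear parts of $F_i$ and $u_i$ have norm at most $R^C$.

Let $a^*$ maximize $\prod_i\psi_i$ over the points of $E$ where all slacks are nonnegative, and put $\psi_i^*=\psi_i(a^*)$. Then $R^{-Cm}\le\psi_i^*\le1$. Concavity and optimality along the segment from $a^*$ to $x$ give

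$$\sum_i\psi_i(x)/\psi_i^*\le m\quad\text{for all }x\in E.\tag{8}$$

Define $z_0=0$ and $z_i=\lceil\log_2(2\rho/\psi_i^*)\rceil$ for $1\le i\le m$. These unknown integers have $O(L)$ bits.

The following theorem shows that every guess for $z$ yields either a solution or information about $z$.

**Theorem 3.** Given $q\in\mathbb Z^{m+1}$ with $q_0=0$ and entries of $O(L)$ bits, one can find with $(NL)^{O(1)}$ operations either a point satisfying all $f_i\le0$, or an index $j\in\{0,\dots,m\}$ with

$$z_j-q_j<\max_{0\le i\le m}(z_i-q_i).\tag{9}$$

*Proof.* Put $\sigma_i(t)=\min\{1/2,2^{-q_i}t\}$ and $P_i(x,t)=\hat f_i((1-\sigma_i(t))u_i(x))$. Together with $P_0$, these define

$$K(t)=\{x\in E\mid\forall i,\ \psi_i(x)\ge-\sigma_i/(1-\sigma_i)\}.$$

We follow $K(2^k)$ from $k=\max_iq_i$ down to $k=0$. The integers $q_i-1$ divide this range into at most $m+1$ parts, on each of which every $\sigma_i$ is constant or linear.

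The polynomials of each part form an admissible family. Indeed, $\hat f_i$ is negative on the segment $[0,u_i(a)]$. The inclusion in Definition 2(ii) follows from the concavity of $\psi_i$ and from $\frac{\sigma}{3(1-\sigma)}\le\frac{\sigma}{2-\sigma}$ for $\sigma\le1/2$.

For the first frame, complete the square in $P_0$ and take an $LDL^T$ factorization of its quadratic part $Q$. Approximate the square roots within a factor $2$ by bisection on their exponents. The initial set lies in $E$ and contains $a+\{h\mid Q(h)\le1\}$, so Proposition 3 applies in the resulting coordinates.

Put $M=8m(\rho+1)$ and apply Theorem 1. At each state, with centre $x$, return $j$ if

$$M\sigma_j\le1/2\quad\text{and}\quad\psi_j(x)\ge M\sigma_j.\tag{10}$$

This is tested by evaluating $\hat f_j$ at $u_j(x)/(1-M\sigma_j)$. If (10) never occurs, return the centre at $k=0$ when it satisfies all $f_i\le0$, and return the index $0$ otherwise.

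*Running time.* It suffices to show that a state is balanced when (10) fails for every $j$. For $P_0$ this is clear. Fix $i\ge1$ and omit it from the notation. Take $b$ from (3), put $\vartheta=1/(1+\rho)$, and let $a',b',x'$ be the images of $a,b,x$ under $(1-\sigma)u$. These points lie in $C_i$, and $x'=\vartheta a'+(1-\vartheta)b'$. With $\delta=|\hat f(a')|$, we must prove $|\hat f(x')|\lesssim\delta$.

If $\sigma>\vartheta/(4M)$, this follows from (2), because $a'+\sigma\mathbb B\subset C_i$ and $|a'|,|x'|\lesssim1$.

Suppose that $\sigma\le\vartheta/(4M)$. We have $(1+\lambda)a'\in C_i$ for $|\lambda|\le\sigma$. Proposition 1(i) and extrapolation give

$$|\hat f((1+\lambda)a')|\lesssim\delta\quad\text{for }0\le\lambda\le6M\sigma/\vartheta.\tag{11}$$

Since (10) fails, $\gamma(x')>1-2M\sigma$. Choose a linear function $v\le\gamma$ with $v(x')=\gamma(x')$. From $v(b')\le1$ we get $v(a')\ge1/2$. Thus, for $\mu\in[4M\sigma,6M\sigma]$, the point

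$$x'+\mu a'=\vartheta(1+\mu/\vartheta)a'+(1-\vartheta)b'$$

lies outside $C_i$. Quasiconvexity and (11) yield $0<\hat f(x'+\mu a')\lesssim\delta$. Extrapolation to $\mu=0$ proves balance.

*Correctness.* If (10) holds, then $\sigma_j=2^{k-q_j}$. Since $\psi_i(x)\ge-2\sigma_i$ for all $i$, inequality (8) gives

$$M\sigma_j/\psi_j^*\le m+2\sum_i\sigma_i/\psi_i^*.$$

Using $k\ge0$ and $2^{z_i}/(4\rho)\le1/\psi_i^*\le2^{z_i}/(2\rho)$, we obtain

$$M2^{z_j-q_j}\le4m(\rho+1)\max_{0\le i\le m}2^{z_i-q_i}.$$

This implies (9).

Finally, suppose that $k=0$ is reached and that (9) fails for $j=0$. Then $q\ge z$, so $\sigma_i\le\psi_i^*/(2\rho)$. Apply (3) to $a^*\in K(1)$. It gives $\psi_i(x)\ge(\psi_i^*-2\rho\sigma_i)/(1+\rho)\ge0$ for all $i$. So the index $0$ is not returned. □

What remains is a purely combinatorial search.

**Lemma 3.** Let $z\in\mathbb Z^{m+1}$ be unknown, with $z_0=0$ and $|z_i|\le D$, where $D\ge2$ is known. Suppose that an oracle, given an integer vector $q$ with $q_0=0$, either stops the computation or returns an index satisfying (9). Then it can be forced to stop with $(m+\log_2 D)^{O(\sqrt m)}$ queries and bit operations. All queries satisfy $|q_i|\le2mD$.

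*Proof.* *Step 1: sectors.* For $y,p\in\mathbb Z^b$, set $y_0=p_0=0$, and define

$$S_j(p)=\{y\mid y_j-p_j=\max_{0\le i\le b}(y_i-p_i)\}.$$

Consider the box $\Omega=\mathbb Z^b\cap[-D',D']^b$. Let $Y$ be obtained from it by deleting $(b+\log_2 D')^{O(1)}$ sectors with $p\in\Omega$. We claim that $(b+\log_2 D')^{O(b)}$ bit operations suffice to compute $|Y|$ and, if $Y\neq\emptyset$, a point $p\in\Omega$ with

$$|Y\cap S_j(p)|\ge|Y|/(b+1)\quad\text{for }0\le j\le b.\tag{12}$$

The hyperplanes $y_i-y_j=p_i-p_j\pm1/2$ of the deleted sectors cut the box into $(b+\log_2 D')^{O(b)}$ cells. We list the cells containing integer points by inserting the hyperplanes one at a time. So it suffices to count the integer solutions of a system $y_i-y_j\le c_{ij}$.

Split by the parity of the coordinates and halve, repeatedly. After $r$ rounds, the right sides are $\lfloor(c_{ij}-v_i+v_j)/2^r\rfloor$, where $0\le v_i<2^r$. They are determined by the position of $v$ relative to $O(b^2)$ hyperplanes. Hence only $(b+1)^{O(b)}$ different systems occur in each round, and we store them with multiplicities. After $O(\log D')$ rounds all solutions lie in $\{-1,0\}^b$, where they are counted directly.

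For (12), minimize over $p\in\mathbb Z^b$ the coercive function

$$G(p)=(b+1)\sum_{y\in Y}\max_{0\le i\le b}(y_i-p_i)+|Y|\sum_ip_i.$$

Lowering $p_j$ by one changes $G$ by $(b+1)|Y\cap S_j(p)|-|Y|$. Raising $p_1,\dots,p_b$ by one gives the same expression with $j=0$. So every minimizer satisfies (12), which forces it to lie in $\Omega$.

The function $G$ is $L^\natural$-convex, being a sum of translated maximum functions and a linear function. Such a function can be minimized on a box with $(b+\log_2 D')^{O(1)}$ evaluations [13, Section 10.3]. An evaluation amounts to counting the pairs $(y,w)$ with $y\in Y$ and $1\le w\le\max_i(y_i-p_i)$. This is a problem of the kind just solved, and the claim follows.

*Step 2: blocks.* Partition $\{1,\dots,m\}$ into $O(\sqrt m)$ blocks of size $O(\sqrt m)$. Let $I_h$ consist of $0$ and the first $h$ blocks. An *oracle of level $h$* is an oracle as in the statement for the restriction of $z$ to $I_h$. The top level is given. An oracle of level $0$ must stop, since it has no valid answer. We construct level $h-1$ from level $h$.

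Fix a query $q$ on $I_{h-1}$, and put $\zeta=\max_{i\in I_{h-1}}(z_i-q_i)$. Let $y^*\in\mathbb Z^b$ have the coordinates $z_i-\zeta$, for $i$ in the $h$th block. It lies in the box $\Omega$ with $D'=2D+\max|q_i|$.

Start with $Y=\Omega$, and repeatedly submit $(q,p)$, where $p$ satisfies (12). If the answer $j$ lies in the $h$th block, delete $S_j(p)$; this does not delete $y^*$. If $j\in I_{h-1}$, delete $S_0(p)=\{y\le p\}$ and record the pair $(p,j)$. After $O(b^2\log D')$ queries, $Y$ is empty.

Let $Y'$ be $\Omega$ with only the sectors of the first kind deleted. It contains $y^*$ and is closed under coordinatewise maxima, so it has a greatest element. That element was deleted from $Y$. Hence $Y'\subset S_0(p)$ for some recorded pair $(p,j)$, which we find by counting. Now $y^*\le p$, so the answer to $(q,p)$ means $z_j-q_j<\zeta$. Thus $j$ is a valid answer at level $h-1$.

Each level multiplies the number of queries by $(m+\log_2 D)^{O(1)}$ and increases the bound on their entries by $2D$. Together with Step 1, this proves the lemma. □

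**Theorem 4.** Fix $d$, let $L\ge\log_2(n+m)$ be an integer, and put $R=2^{2^L}$. Let $f_1,\dots,f_m$ be quasiconvex polynomials on $\mathbb R^n$ of degree at most $d$ with real coefficients bounded by $R$. Assume that the system $f_i\le0$ has a solution of norm at most $R$. Then a point satisfying $f_i\le1/R$ for all $i$ can be computed with $n^{O(1)}(mL)^{O(\sqrt m)}$ operations.

*Proof.* The polynomials $f_i-1/R$ satisfy the assumptions of this section. Use Theorem 3 as the oracle in Lemma 3, with $D=2^{O(L)}$, and stop when it returns a point. □

Only Lemma 3 has superpolynomial cost, and it accesses the polynomials only through the oracle. If $z$ is supplied, the single query $q=z$ produces the point.

## 5. Containment in a reverse convex set

We now return to the sets $A$ and $B$ of the introduction. Affine functions are quasiconvex, so $B$ may include strict and weak linear inequalities.

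**Theorem 5.** Fix $d$. Let $I,J,S,W$ be finite, with $m=|I|+|J|\ge1$. Assume that $f_i,g_j,h_s,h_w$ are quasiconvex polynomials of degree at most $d$ with integer coefficients of at most $\tau$ bits. Then $A\subset B$ can be decided with

$$(|S|+|W|)\,(n+m+\log\tau)^{O(\sqrt m)}$$

operations.

*Proof.* The inclusion holds exactly when $A$ misses every set $\{h_s\le0\}$ and every set $\{h_w<0\}$. So it suffices to decide the consistency of a system of $m+1$ inequalities, which we again write as $f_i\le0$, $g_j<0$.

We use quantifier elimination only for bounds. Suppose that a subset of $\mathbb R$ is defined with $n$ existential quantifiers by integer polynomials of bounded degree and bit size $\tau$. Then it has a quantifier-free description by integer polynomials of bit size $\tau2^{O(n)}$ [2, Theorem 14.16]. By Cauchy's bound, its nonzero boundary points have absolute value greater than $2^{-\tau2^{O(n)}}$.

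The given system is consistent if and only if the weak quasiconvex system

$$f_i(x)\le0,\qquad g_j(x)+\varepsilon\le0,\qquad\varepsilon^2|x|^2-1\le0\tag{13}$$

is consistent for some $\varepsilon>0$. The set of such $\varepsilon$ is empty or is an interval starting at $0$. We may therefore fix $\varepsilon=2^{-2^{L_1}}$, with $L_1=O(n+\log\tau)$.

Next, replace the right sides in (13) by $\delta>0$. By compactness, (13) is consistent exactly when all these relaxations are consistent. Clear denominators and apply the same bound to the set of $\delta$ for which the relaxation is consistent. It suffices to test $\delta=1/R$, where $R=2^{2^L}$ and $L=O(n+\log m+\log\tau)$. We take $L\ge\log_2(n+m+2)$ so large that $R$ also bounds $1/\varepsilon$ and the coefficients of (13).

Run the algorithm of Theorem 4 on (13). Abandon it if it exceeds its time bound or attempts an undefined operation. If (13) is consistent, it outputs a solution of the relaxation. If (13) is inconsistent, no such solution exists. Checking the output therefore decides consistency. □

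Let PosSLP be the problem of deciding whether an integer given by a straight-line program is positive. Operations on integer inputs can be simulated with polynomial overhead by a Turing machine with a PosSLP oracle [1]. So for bounded $m$ and $d$, containment is decidable in polynomial time with this oracle.

The term $\log\tau$ is unlikely to be removable, at least for real inputs. The tau conjecture of Shub and Smale [15] states that the number of integer roots of a nonzero polynomial in $\mathbb Z[y]$ is polynomially bounded in the length of a straight-line program computing it from $1$ and $y$. The following argument is modelled on their "twenty questions" problem.

**Proposition 4.** If the tau conjecture holds, no algorithm decides whether a convex quartic with arbitrary real coefficients is nonnegative on $\mathbb R^n$ with $n^{O(1)}$ operations.

*Proof.* Run such an algorithm on $\sum_i(x_i^4+a_ix_i^2+b_ix_i)-y$, where

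$$b_i=-4\xi_i^3-2a_i\xi_i,\qquad y=-\sum_i(3\xi_i^4+a_i\xi_i^2),\tag{14}$$

and the positive numbers $a_i,\xi_i$ are algebraically independent. The minimum is zero, so the answer changes when $y$ increases. Hence some tested rational function vanishes at this input without being identically zero. Its numerator $H(a,b,y)$ has a straight-line program of length $n^{O(1)}$. By algebraic independence, $H$ vanishes identically under the substitution (14).

Now put $a_i=-2(u_i^2+u_iv_i+v_i^2)$ and $b_i=4u_iv_i(u_i+v_i)$. Each $\xi_i$ may then be any of $u_i$, $v_i$, $-u_i-v_i$. This gives $3^n$ roots $y$, which are distinct as polynomials in $(u,v)$. All degrees involved are at most $2^{n^{O(1)}}$. We can therefore choose integers $u_i,v_i$ of $n^{O(1)}$ bits for which the roots remain distinct and $H$ remains nonzero in $y$. This contradicts the conjecture. □

## 6. Application to quasiconvex minimization and quasiconjugates

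Throughout this section the polynomials are quasiconvex of fixed degree, and all data are rational with at most $\tau$ bits. Consider the problem

$$(P)\quad\begin{cases}\text{minimize }h(x),\\ \text{subject to }x\in A.\end{cases}$$

The value of $(P)$ is at least $c$ exactly when $A\subset\{h\ge c\}$. It equals $c$ and is attained exactly when, in addition, $A\not\subset\{h>c\}$. By Theorem 5, both questions are decided with $(n+m+\log\tau)^{O(\sqrt m)}$ operations, whether or not Slater's condition holds. The same theorem decides the exact problem of [16] in fixed degree, with polynomially many operations when the polyhedron is given by a bounded number of inequalities.

The characterizations in [17] are expressed through level sets of the conjugates

$$f^\nu_\lambda(u)=\lambda-\inf\{f(x)\mid\langle u,x\rangle\ge\lambda\},\qquad f^\theta_\lambda(u)=\lambda-\inf\{f(x)\mid\langle u,x\rangle>\lambda\}.$$

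Directly from these definitions,

$$
\begin{aligned}
f^\nu_\lambda(u)\le c&\iff\{x\mid f(x)<\lambda-c\}\subset\{x\mid\langle u,x\rangle<\lambda\},\\
f^\theta_\lambda(u)\le c&\iff\{x\mid f(x)<\lambda-c\}\subset\{x\mid\langle u,x\rangle\le\lambda\}.
\end{aligned}
$$

These are instances of Theorem 5 with $m=1$. Hence membership in the weak sublevel sets of both conjugates is decidable with $(n+\log\tau)^{O(1)}$ operations.

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen, *On the complexity of numerical analysis*, SIAM J. Comput. 38 (2009), pp. 1987–2006.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, Proc. 56th ACM Symposium on Theory of Computing, 2024.

[4] A. Feodorov and S. Haslebacher, *Faster approximate fixed points of $\ell_\infty$-contractions*, preprint, 2026.

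[5] M. A. Goberna, V. Jeyakumar and N. Dinh, *Dual characterizations of set containments with strict convex inequalities*, J. Global Optim. 34 (2006), pp. 33–54.

[6] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Comput. Complexity 14 (2005), pp. 20–52.

[7] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, 2nd ed., Springer, 1993.

[8] R. Hildebrand and M. Köppe, *A new Lenstra-type algorithm for quasiconvex polynomial integer minimization with complexity $2^{O(n\log n)}$*, Discrete Optim. 10 (2013), pp. 69–84.

[9] V. Jeyakumar, *Characterizing set containments involving infinite convex constraints and reverse-convex constraints*, SIAM J. Optim. 13 (2003), pp. 947–959.

[10] G. Kempf and L. Ness, *The length of vectors in representation spaces*, Lecture Notes in Math. 732, Springer, 1979, pp. 233–243.

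[11] O. L. Mangasarian, *Set containment characterization*, J. Global Optim. 24 (2002), pp. 473–480.

[12] A. Meiburg, *$\exists\mathbb R\subseteq\mathsf{CH}$*, arXiv:2610.10514, 2026.

[13] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[14] J. Renegar, *On the worst-case arithmetic complexity of approximating zeros of polynomials*, J. Complexity 3 (1987), pp. 90–113.

[15] M. Shub and S. Smale, *On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?"*, Duke Math. J. 81 (1995), pp. 47–54.

[16] L. Slot, D. Steurer and M. Wiedmer, *Hesse's redemption: efficient convex polynomial programming*, arXiv:2511.03440, 2025.

[17] S. Suzuki, *Set containment characterization with strict and weak quasiconvex inequalities*, J. Global Optim. 47 (2010), pp. 273–285.

[18] P. Tiwari, *A problem that is easier to solve on the unit-cost algebraic RAM*, J. Complexity 8 (1992), pp. 393–397.

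[19] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program. 74 (1996), pp. 79–120.
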